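\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}

\title{Volume Saturation in Isotropic Regression:\\A Counting Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithm of the model volume has been proposed as a tool for studying double descent risk. The main theorem of Cheema and Sugiyama bounds the mean regularized log-volume of isotropic linear regression, and shows that its data-dependent part stays bounded as the dimension grows. We prove this theorem by expanding one determinant along its columns and counting the terms that survive. The proof uses only the defining properties of the determinant, the binomial theorem, and the concavity of the scalar logarithm. It needs no eigenvalues, inverses or matrix inequalities. It gives the same constants, for every dimension and sample size, and for any independent isotropic inputs. We also evaluate the companion volume integral for statistical lattices.
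\end{abstract}

\section{Introduction}

Choosing a model for $N$ observations requires a measure of complexity, and the classical choice is the number of parameters, $D$. The \emph{double descent} curves of Belkin et al.~\cite{belkin} show that this choice can mislead, since test error may fall again once $D$ exceeds $N$. Several authors have turned to coding theory for an explanation. Dwivedi et al.~\cite{dwivedi} build a complexity measure from ridge estimators, and Cheng and Spiegel~\cite{cheng} decompose the test loss through universal compression. Cheema and Sugiyama~\cite{cs} study the \emph{model volume}. Their analysis of regression culminates in a bound for the regime $D>N$ \cite[Theorem~3]{cs}, which we take as their main theorem.

In this paper, we show that \emph{this bound follows from a count}. When the determinant in the model volume is expanded, each sample can be used at most once. At most $N$ columns of any surviving term therefore involve the data, however large $D$ may be.

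\subsection{Model Volume and Channel Capacity}

Rissanen's minimum description length~\cite{rissanen} charges a model for its volume, $V=\int\sqrt{\det\mathcal{I}(\bm\theta)}\,d\bm\theta$, where $\mathcal{I}$ is the Fisher information. For regression with an $N\times D$ design $\bm X$ and $D>N$, this volume vanishes, so it is regularized in~\cite{cs}. Their theorem then amounts to
\begin{equation}\label{eq:core}
\E\log\det\Big(\bm I_D+\frac{\SNR}{D}\bm X^{\intercal}\bm X\Big)\le N\log(1+\SNR),
\end{equation}
where $\SNR$ is the signal-to-noise ratio. As they observe, this is the classical saturation of multi-antenna channel capacity~\cite{telatar}.

The routes to~\eqref{eq:core} that we know are short, but each rests on theorems of matrix analysis. Cheema and Sugiyama pass to an $N\times N$ matrix by the Weinstein--Aronszajn identity. They then use the concavity of $\log\det$ on positive definite matrices, as Loyka and Kouki~\cite{loyka} do for capacity. Hadamard's inequality can replace this second step. The textbook route takes a singular value decomposition and compares the singular values with the trace~\cite[Chapters~7--8]{tse}. One may also add the samples one at a time by the matrix determinant lemma, as in Abbasi-Yadkori et al.~\cite{abbasi}, and bound the inverse matrix that appears at each step.

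\subsection{Expected Determinants}

The closest earlier work bounds capacity by the logarithm of an expected determinant, as in Grant~\cite{grant} and Gao et al.~\cite{gao}. We borrow this step. Gao et al.\ evaluate the expectation in three stages: an expansion into principal minors, the Cauchy--Binet formula, and a lemma on the second moment of a random minor. We replace all three by a single expansion, in which every surviving term has a diagonal mean.

The ingredients of that expansion are classical. The vanishing of terms with a repeated vector is what makes a determinant affine along rank-one directions, a fact exploited by Marcus et al.~\cite{mss} and, for double descent, by Derezi\'nski et al.~\cite{derezinski}. Expected determinants of non-Gaussian scatter matrices appear in van der Vaart~\cite{vaart}, and expected determinants that count matchings appear in Godsil and Gutman~\cite{godsil}. We claim neither inequality~\eqref{eq:core} nor the value of the expected determinant as new. Our contribution is the direct proof, which is complete without any of the matrix theorems listed above.

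\section{The Volume of Isotropic Linear Regression}

Consider the model $\bm y=\bm X\bm\beta+\bm\varepsilon$, with noise variance $\sigma^2>0$ and power constraint $\|\bm\beta\|_2^2\le P$, where $P>0$. Put $\SNR=P/\sigma^2$. The rows of $\bm X$ are $\bm x_1^{\intercal},\dots,\bm x_N^{\intercal}$, its entries are $x_{ij}$, and $\bm e_1,\dots,\bm e_D$ is the standard basis of $\mathbb{R}^D$. We write $\mathbb{B}^D(R)=R^D\,\mathbb{B}^D(1)$ for the volume of a $D$-ball of radius $R$.

\begin{definition}[Regularized Log-Volume \cite{cs}]
With $\alpha=D/\SNR$,
\[
\log V_{\mathrm{reg}}=\frac12\log\det\big(\alpha\bm I_D+\bm X^{\intercal}\bm X\big)+\log\big(\mathbb{B}^D(\sqrt P)/\sigma^D\big).
\]
\end{definition}

Theorem~3 of~\cite{cs} is the case of the following statement in which $D>N$ and the $x_{ij}$ are independent $\mathcal{N}(0,1)$ variables.

\begin{theorem}[Volume Saturation]\label{thm:main}
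Let $N,D\ge1$, and let $\bm x_1,\dots,\bm x_N$ be independent with $\E[\bm x_i\bm x_i^{\intercal}]=\bm I_D$. Then
\begin{equation}\label{eq:main}
\frac D2\log\frac{N}{2\pi e}+\E[\log V_{\mathrm{reg}}]\le\frac D2\log\frac{ND}{2\pi e}+\frac N2\log(\SNR+1)+\log\mathbb{B}^D(1).
\end{equation}
\end{theorem}

\begin{proof}
Put $t=\SNR/D$ and $\bm A=\bm I_D+t\bm X^{\intercal}\bm X$, so that $V_{\mathrm{reg}}=D^{D/2}\,\mathbb{B}^D(1)\sqrt{\det\bm A}$. Since $\E\log Y\le\log\E Y$ for a positive random variable $Y$, it suffices to show that $\E\det\bm A\le(1+\SNR)^N$.

The $j$th column of $\bm A$ is
\[
\bm e_j+t\,x_{1j}\bm x_1+\dots+t\,x_{Nj}\bm x_N,\qquad\text{where }\ \E[x_{ij}\bm x_i]=\bm e_j .
\]
Expand $\det\bm A$ by choosing one summand in each column. A term that uses some sample $\bm x_i$ twice has two parallel columns, and vanishes. A term that uses $k$ samples once each has independent columns. Every monomial of a determinant takes one entry from each column, so the mean of this term is the determinant of its mean columns, namely $t^k$. Such a term is specified by $k$ samples and a column for each, so there are at most $\binom Nk D^k$ of them. Hence
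\[
\E\det\bm A\le\sum_{k=0}^N\binom Nk D^kt^k=(1+\SNR)^N. \qedhere
\]
\end{proof}

The proof gives a meaning to each part of the saturation term $\frac N2\log(\SNR+1)$:
\begin{itemize}
\item The summand $1$ is the weight of leaving a sample unused.
\item The summand $\SNR$ is the total weight of using it. There are $D$ columns to choose from, each of weight $\SNR/D$, so the dimension cancels.
\item The factor $N$ arises because every sample makes this choice once.
\end{itemize}
The count is wasteful only in allowing two samples to choose the same column. Excluding these collisions recovers the known Laguerre-type formula (cf.~\cite{grant,gao}).

\begin{remark}[Mean Squared Volume]
Under the hypotheses of Theorem~\ref{thm:main}, exactly $\binom Nk D(D-1)\cdots(D-k+1)$ terms use $k$ samples once each. Therefore
\[
\frac{\E[V_{\mathrm{reg}}^2]}{D^D\,\mathbb{B}^D(1)^2}=\sum_{k=0}^N\binom Nk\SNR^k\prod_{\ell=0}^{k-1}\Big(1-\frac \ell D\Big).
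\]
This tends to $(1+\SNR)^N$ as $D\to\infty$, so our bound on $\E\det\bm A$ is the best one that does not depend on $D$.
\end{remark}

The saturation belongs to the factor $\det\bm A$, and does not extend to the whole of~\eqref{eq:main}.

\begin{remark}[Growth of the Bound]
By Stirling's formula, $\log\mathbb{B}^D(1)=\frac D2\log\frac{2\pi e}{D}-\frac12\log(\pi D)+\mathcal{O}(1/D)$. The right side of~\eqref{eq:main} thus equals
\[
\frac D2\log N-\frac12\log(\pi D)+\frac N2\log(\SNR+1)+\mathcal{O}(1/D).
\]
Since $\det\bm A\ge1$, the left side is smaller by at most $\frac N2\log(\SNR+1)$. For fixed $\SNR$ and fixed $N\ge2$, both sides therefore grow linearly in $D$.
\end{remark}

\section{The Volume of Statistical Lattices}

Cheema and Sugiyama also bound a volume integral for lattice models \cite[Theorem~5]{cs}. This result is independent of Theorem~\ref{thm:main}. We include it because column operations evaluate the integral exactly.

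Let $\{1,\dots,D\}$, with $D\ge2$, carry a lattice order $\preceq$, labelled so that $i\preceq j$ implies $i\le j$. For a positive probability vector $\bm\delta$, put $\eta_i=\sum_{p\succeq i}\delta_p$. The metric tensor of Sugiyama et al.~\cite{sugiyama} is $\mathcal{G}_{ij}=\eta_{i\vee j}-\eta_i\eta_j$. As in~\cite{cs}, we discard its zero first row and column, so that $2\le i,j\le D$, and we set
\[
V=\int_{\triangle}\sqrt{\det\mathcal{G}}\;d\delta_2\cdots d\delta_D,
\]
where $\triangle$ is the probability simplex. Let $\mathcal{G}=\mathcal{M}^{\intercal}\mathcal{M}$ be the Cholesky factorization, and let $\E$ now denote the uniform average over $\triangle$.

\begin{theorem}[Lattice Volume]\label{thm:lattice}
We have $\det\mathcal{G}=\delta_1\cdots\delta_D$ and $V=\Gamma(3/2)^D/\Gamma(3D/2)$. Moreover, as in~\cite{cs},
\[
\E\Big[\sum_{i=2}^D\log\mathcal{M}_{ii}\Big]-\log\Gamma(D)\le\log V\le\log\E\Big[\prod_{i=2}^D\sqrt{\mathcal{G}_{ii}}\Big]-\log\Gamma(D).
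\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

Note that $\mathcal{G}=\partial\bm\eta/\partial\bm\theta$ is the Fisher information in the natural parameters $\bm\theta$, whereas $V$ integrates over $\bm\delta$. The invariant volume would use $(\det\mathcal{G})^{-1/2}$ as the integrand, which gives the familiar value $\pi^{D/2}/\Gamma(D/2)$. Both quantities tend to zero as $D\to\infty$.

\section{Conclusion}

The volume bound of Cheema and Sugiyama follows from the definition of the determinant and a binomial count. The count uses the independence of the samples, which their model assumes, although the matrix-analytic proofs of~\eqref{eq:core} can do without it. In return it removes the matrix analysis, and it controls the mean squared volume as well as the mean log-volume.

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{thm:lattice}}\label{app:lattice}

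We use the factorization of Wilf~\cite{wilf} and Lindstr\"om~\cite{lindstrom}, and Dirichlet's integral
\[
\int_\triangle(\delta_1\cdots\delta_D)^{a-1}\,d\delta_2\cdots d\delta_D=\frac{\Gamma(a)^D}{\Gamma(aD)},\qquad a>0.
\]

\begin{proof}
The matrix $\mathcal{Z}_{ip}=\mathbf{1}_{i\preceq p}$ is triangular with unit diagonal. Hence $\mathcal{Z}\operatorname{diag}(\bm\delta)\mathcal{Z}^{\intercal}=(\eta_{i\vee j})_{i,j=1}^D$ has determinant $\delta_1\cdots\delta_D$. Its first row and first column are both $(1,\eta_2,\dots,\eta_D)$. For each $j\ge2$, subtract $\eta_j$ times the first column from the $j$th. The first row becomes $(1,0,\dots,0)$ and the lower right block becomes $\mathcal{G}$, so $\det\mathcal{G}=\delta_1\cdots\delta_D$. Taking $a=3/2$ gives $V$.

For the two bounds we follow~\cite{cs}. The matrix $\mathcal{G}$ is the covariance of the indicators $\mathbf{1}_{i\preceq p}$ for $p\sim\bm\delta$, and it is nonsingular, so $\mathcal{M}$ exists and has positive diagonal. Taking $a=1$ shows that $\triangle$ has measure $1/\Gamma(D)$, whence $\Gamma(D)V=\E\prod_i\mathcal{M}_{ii}$. Jensen's inequality gives the lower bound, and $\mathcal{M}_{ii}^2\le\sum_k\mathcal{M}_{ki}^2=\mathcal{G}_{ii}$ gives the upper bound.
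\end{proof}

\begin{thebibliography}{99}

\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{belkin}
M.~Belkin, D.~Hsu, S.~Ma, and S.~Mandal.
Reconciling modern machine-learning practice and the classical bias--variance trade-off.
\emph{Proceedings of the National Academy of Sciences}, 116(32):15849--15854, 2019.

\bibitem{cs}
P.~Cheema and M.~Sugiyama.
Double descent risk and volume saturation effects: A geometric perspective.
\emph{arXiv:2006.04366}, 2020.

\bibitem{cheng}
J.~Cheng and A.~Spiegel.
Understanding double descent through universal compression.
\emph{arXiv:2611.33759}, 2026.

\bibitem{derezinski}
M.~Derezi\'nski, F.~Liang, and M.~W. Mahoney.
Exact expressions for double descent and implicit regularization via surrogate random design.
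\emph{arXiv:1912.04533}, 2019.

\bibitem{dwivedi}
R.~Dwivedi, C.~Singh, B.~Yu, and M.~J. Wainwright.
Revisiting minimum description length complexity in overparameterized models.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem{gao}
X.~Gao, B.~Jiang, X.~Li, A.~B. Gershman, and M.~R. McKay.
Statistical eigenmode transmission over jointly-correlated MIMO channels.
\emph{arXiv:0903.1952}, 2009.

\bibitem{godsil}
C.~D. Godsil and I.~Gutman.
On the matching polynomial of a graph.
In \emph{Algebraic Methods in Graph Theory}, volume~I, pages 241--249. North-Holland, 1981.

\bibitem{grant}
A.~Grant.
Rayleigh fading multi-antenna channels.
\emph{EURASIP Journal on Applied Signal Processing}, 2002(3):316--329, 2002.

\bibitem{lindstrom}
B.~Lindstr\"om.
Determinants on semilattices.
\emph{Proceedings of the American Mathematical Society}, 20:207--208, 1969.

\bibitem{loyka}
S.~Loyka and A.~Kouki.
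New compound upper bound on MIMO channel capacity.
\emph{IEEE Communications Letters}, 6(3):96--98, 2002.

\bibitem{mss}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem.
\emph{Annals of Mathematics}, 182(1):327--350, 2015.

\bibitem{rissanen}
J.~Rissanen.
Fisher information and stochastic complexity.
\emph{IEEE Transactions on Information Theory}, 42(1):40--47, 1996.

\bibitem{sugiyama}
M.~Sugiyama, H.~Nakahara, and K.~Tsuda.
Tensor balancing on statistical manifold.
In \emph{Proceedings of the 34th International Conference on Machine Learning}, pages 3270--3279, 2017.

\bibitem{telatar}
E.~Telatar.
Capacity of multi-antenna Gaussian channels.
\emph{European Transactions on Telecommunications}, 10(6):585--595, 1999.

\bibitem{tse}
D.~Tse and P.~Viswanath.
\emph{Fundamentals of Wireless Communication}.
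Cambridge University Press, 2005.

\bibitem{vaart}
H.~R. van~der Vaart.
A note on Wilks' internal scatter.
\emph{Annals of Mathematical Statistics}, 36(4):1308--1312, 1965.

\bibitem{wilf}
H.~S. Wilf.
Hadamard determinants, M\"obius functions, and the chromatic number of a graph.
\emph{Bulletin of the American Mathematical Society}, 74:960--964, 1968.

\end{thebibliography}
\end{document}
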